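# One Square Is Enough: The Readout Floor and Leverage Dispersion from a Single Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Borobia, Seguí-Mas and Tormo-Carbó [1] determine the least cross-talk with which a given overcomplete code can be read linearly. They show that it exceeds the rank–trace floor by a weighted dispersion of the code's leverage scores. We prove the whole result by expanding one squared distance that contains a free scalar. One value of the scalar gives the floor with an exact remainder, and another gives the unique optimal readout. At that readout the remainder is the dispersion. The proof uses no singular values, no Lagrange multipliers and no inequality between means. We also derive the affine failure threshold of [1] directly from the optimal cross-talk and show that it is sharp.

The main theorem is known, and completing a square is a classical device. The simplification is that one expansion replaces several separate arguments.

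## 1 Introduction

Suppose $F$ features are stored as the columns of a matrix $\Phi\in\mathbb R^{d\times F}$ with $d<F$. Each feature is read by a linear functional that responds to it with gain one. The functionals must also respond to other features, and the mean square of these responses is at least

$$W(F,d)=\frac{F-d}{d(F-1)}.$$

The central result of [1] says how far above this floor a particular code must lie. If $h_i$ is the leverage of feature $i$, the best functional for that feature has total squared cross-talk $1/h_i-1$. The floor is attainable exactly when every $h_i$ equals $d/F$.

**The idea in brief.** The responses of a functional form a vector $x$ in the row space of $\Phi$. Let $p_i$ be the projection of the $i$th coordinate vector onto that space. For a functional with $x_i=1$ we expand $\|x-tp_i\|^2$, and we choose $t$ only afterwards.

### 1.1 Why one expansion suffices

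Applying Cauchy–Schwarz to $x$ and $p_i$ amounts to choosing $t=1/h_i$ at once. This leaves the sum $\sum_i1/h_i$, and a second argument is needed to compare that sum with the floor. For fixed $t$, however, the expansion is affine in $h_i$. It can therefore be summed over the features using only $\sum_i h_i=\operatorname{rank}\Phi$, and the second argument is no longer needed.

### 1.2 Contributions

1. **One identity proves the main theorem.** Theorem 1 gives the floor, the optimum of each code, its uniqueness, the equality condition and the dispersion formula. It allows codes of any rank.
2. **The failure threshold needs no convex geometry.** In [1] it is reached through polytope integrality, hyperplane separation, a linear programme and the Sherman–Morrison formula. Theorem 4 obtains it from Theorem 1 by sorting one vector, and Proposition 5 shows that it cannot be raised.

### 1.3 Scope

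No statement in [1] is labelled as the main theorem. We take it to be the result announced in the title and abstract. This is Theorem 6 there (the code-specific optimum), together with Theorem 1 (the floor) and Propositions 5 and 8 (the ratio and the dispersion). Section 3 proves all four without using any result of [1]. Section 4 treats that paper's results on affine recovery and is not needed for Section 3.

## 2 Setting and notation

Throughout, $F\ge2$, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

| symbol | meaning |
|---|---|
| $\Phi\in\mathbb R^{d\times F}$ | the code, with columns $\phi_i$ and rank $r\le d$ |
| $V=\{\Phi^\top g:g\in\mathbb R^d\}$ | its row space |
| $P$ | the orthogonal projector onto $V$ |
| $p_i=Pe_i$, $\ h_i=P_{ii}$ | column $i$ of $P$, and the leverage of feature $i$ |
| $M=G\Phi$ | the interface of a readout $G\in\mathbb R^{F\times d}$; its rows lie in $V$ |
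| $W_\star(\Phi)$ | the least value of $\frac1{F(F-1)}\sum_{i\ne j}M_{ij}^2$ over interfaces with unit diagonal |

We need three facts about $P$:

$$\langle x,p_i\rangle=x_i\quad(x\in V),\qquad \|p_i\|^2=h_i,\qquad \sum_i h_i=r. \tag{1}$$

The first holds because $\langle x,Pe_i\rangle=\langle Px,e_i\rangle$. The second is the first with $x=p_i$. The third holds because $P=\sum_{a=1}^r u_au_a^\top$ for an orthonormal basis $u_1,\dots,u_r$ of $V$. The first two also show that $h_i=0$ exactly when $\phi_i=0$.

When $r=d$, put $\Sigma=\Phi\Phi^\top$ and $\Phi^+=\Phi^\top\Sigma^{-1}$. The matrix $\Phi^+\Phi$ fixes $V$ and vanishes on $V^\perp$, so it equals $P$. Thus $p_i=\Phi^\top\Sigma^{-1}\phi_i$ and $h_i=\phi_i^\top\Sigma^{-1}\phi_i$, which is the definition used in [1]. That paper divides by $h_i$, so it implicitly assumes nonzero columns.

## 3 The floor and its remainder

**Theorem 1 (Floor, optimum and dispersion).** *Let $\Phi\in\mathbb R^{d\times F}$ have rank $r$.*

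*(a) Every interface $M=G\Phi$ with unit diagonal satisfies*

$$\sum_{i\ne j}M_{ij}^2=\frac{F(F-r)}{r}+\Big\|M-\frac FrP\Big\|^2\ \ge\ \frac{F(F-d)}{d}.$$

*(b) If $\phi_i\ne0$, then*

$$\min_{g\in\mathbb R^d}\Big\{\sum_{j\ne i}(g^\top\phi_j)^2:\ g^\top\phi_i=1\Big\}=\frac1{h_i}-1,$$

*and the minimisers are the solutions of $\Phi^\top g=p_i/h_i$. If $r=d$, the unique minimiser is $\Sigma^{-1}\phi_i/h_i$, which is row $i$ of $G^\star=\operatorname{diag}(h)^{-1}\Phi^+$.*

*(c) If no column of $\Phi$ is zero and $c=r/F$, then*

$$F(F-1)\,W_\star(\Phi)=\sum_i\frac1{h_i}-F=\frac{F(F-r)}{r}+\sum_i\frac{(h_i-c)^2}{c^2h_i}.$$

*In particular $W_\star(\Phi)\ge W(F,d)$, with equality if and only if every $h_i$ equals $d/F$.*

*Proof.* Let $x\in V$ have $x_i=1$. By (1), for every real $t$,

$$\boxed{\ \|x-tp_i\|^2=\|x\|^2-2t+t^2h_i.\ } \tag{2}$$

(a) Take $t=F/r$, let $x$ be row $i$ of $M$, and sum over $i$. This gives $\|M-\frac FrP\|^2=\|M\|^2-F^2/r$. The diagonal contributes $F$ to $\|M\|^2$, and $r\le d$.

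(b) Take $t=1/h_i$ and $x=\Phi^\top g$. The objective is $\|x\|^2-1=1/h_i-1+\|x-p_i/h_i\|^2$. The choice $x=p_i/h_i$ is admissible, since it lies in $V$ and has $i$th entry $1$. If $r=d$, then $\Phi^\top$ is injective, so $x$ determines $g$.

(c) The rows of $G$ can be chosen independently, so by (b) the best interface has rows $p_i/h_i$. Insert it in (a). Row $i$ contributes $(1/h_i-1/c)^2\|p_i\|^2=(h_i-c)^2/(c^2h_i)$ to the remainder. Equality with the floor therefore means that $r=d$ and every $h_i=c$. Since $\sum_ih_i=r$, this says that every $h_i=d/F$. ∎

### 3.1 The ratio, the maximum and the equality case

The other forms stated in [1] are read off from Theorem 1.

**Corollary 2.** *Let $F>d$, and let $M=G\Phi$ have unit diagonal.*

*(i) The mean of $M_{ij}^2$ over $i\ne j$ is at least $W(F,d)$, and*

$$\max_{i\ne j}|M_{ij}|\ge\sqrt{W(F,d)}\ge\sqrt{1-d/F}\;d^{-1/2}.$$

*(ii) If $r=d$, the attainment ratio of the calibrated pseudoinverse $G^\star$ is*

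$$R_{\mathrm{geom}}:=\frac{W_\star(\Phi)}{W(F,d)}=\frac{d}{F(F-d)}\Big(\sum_i\frac1{h_i}-F\Big)=1+\frac{F}{d(F-d)}\sum_i\frac{(h_i-d/F)^2}{h_i}.$$

*(iii) The mean in (i) equals $W(F,d)$ if and only if $r=d$ and $G=(F/d)\Phi^+$. For the tied readout $G=\Phi^\top$, this is the tight-frame condition $\Phi\Phi^\top=(F/d)I_d$.*

*Proof.* For (i), divide Theorem 1(a) by $F(F-1)$ and bound the mean by the maximum. For (ii), divide Theorem 1(c) by $F(F-d)/d$. For (iii), equality in Theorem 1(a) means that $r=d$ and $G\Phi=(F/d)\Phi^+\Phi$. A matrix of full row rank can be cancelled on the right. In the tied case, cancel $\Phi^\top$ on the left of $\Phi^\top=(F/d)\Phi^\top\Sigma^{-1}$. ∎

### 3.2 Which steps disappear

The shortest earlier route we know to all of Theorem 1 is already shorter than the one in [1]. It starts from the estimate $1=\langle x,p_i\rangle^2\le h_i\|x\|^2$, as in the usual proof of the rank bound of Fan and Hoffman [8]. All three routes below use $\sum_ih_i=r$.

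| conclusion | in [1] | Fan–Hoffman route | here |
|---|---|---|---|
| optimum and uniqueness | Lagrange conditions and strict convexity | Cauchy–Schwarz and its equality case | (2) at $t=1/h_i$ |
| floor | singular values, nuclear norm, Cauchy–Schwarz | arithmetic–harmonic mean inequality | (2) at $t=F/r$ |
| dispersion formula | a separate expansion | a separate expansion | the remainder at the optimum |
| equal-leverage condition | equality in Cauchy–Schwarz | equality between the means | the remainder vanishes |

The middle route can be trimmed by letting the dispersion expansion replace the inequality between means. It then still consists of a vector inequality with its equality case, followed by an independent scalar identity that must be supplied and verified. Here (2) does both jobs, and the dispersion formula comes out by substitution.

**Remark 3 (Attribution).** The optimisation in (b) is Capon's beamformer [5], as [1] notes. The expansion (2) at $t=1/h_i$ is the textbook proof of Cauchy–Schwarz. For tied readouts, it is standard to prove the Welch bound by expanding $\|\Phi\Phi^\top-(F/d)I_d\|^2$, and part (a) is the analogue for an arbitrary readout. We claim only the observation that these are a single calculation, whose remainder is the leverage dispersion.

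## 4 Affine failure follows from the cross-talk optimum

Fix an integer $s\ge1$. Feature $i$ is *separable at sparsity $s$* if there are $w\in\mathbb R^d$ and $\theta\in\mathbb R$ with the following property. For every $b\in\{0,1\}^F$ with at most $s$ ones, $w^\top\Phi b>\theta$ if $b_i=1$, and $w^\top\Phi b<\theta$ if $b_i=0$.

Put $x=\Phi^\top w$ and write $x(A)=\sum_{j\in A}x_j$. There are finitely many states, so a threshold exists exactly when every active score exceeds every inactive score. Separability therefore means that some $x\in V$ satisfies

$$x_i>x(B)-x(A)\quad\text{for all }A,B\subseteq[F]\setminus\{i\}\text{ with }|A|\le s-1,\ |B|\le s. \tag{3}$$

### 4.1 The failure threshold

The next statement is Corollary 34 of [1], the criterion that paper applies to released dictionaries.

**Theorem 4 (Separability requires leverage).** *If feature $i$ is separable at sparsity $s$, then*

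$$h_i>\tau_s:=\min\Big\{\frac12,\ \frac{(s-1)^2}{F-1+(s-1)^2}\Big\}.$$

*Proof.* Taking $A=B=\emptyset$ in (3) gives $x_i>0$, so we may scale to $x_i=1$. In particular $h_i>0$, which settles $s=1$.

Now let $k=s-1\ge1$, $n=F-1$ and $L=\max\{1,\sqrt n/k\}$. Sort the numbers $|x_j|$, $j\ne i$, into a vector $y$ with $y_1\ge\dots\ge y_n$, and read $y_j$ as $0$ for $j>n$. Among the indices of the $\min(k,n)$ largest, put those with $x_j<0$ in $A$ and the rest in $B$. Then (3) gives $y_1+\dots+y_k<1$. Splitting each entry at height $y_k$,

$$\|y\|\le\sqrt n\,y_k+\sum_{j\le k}(y_j-y_k)\le L\sum_{j\le k}y_j<L.$$

By Theorem 1(b), $1/h_i-1\le\|y\|^2<L^2$. Hence $h_i>1/(1+L^2)=\tau_s$. ∎

The two terms in $\tau_s$ correspond to cross-talk concentrated on one feature and cross-talk spread evenly over all of them. Both cases occur.

**Proposition 5 (The threshold is sharp).** *Let $1\le d<F$, $s\ge2$ and $\tau_s<h\le1$. There is a code $\Phi\in\mathbb R^{d\times F}$ of rank $d$ with $h_i=h$ in which feature $i$ is separable at sparsity $s$.*

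*Proof.* With $k,n,L$ as above, put $\rho=\sqrt{1/h-1}$, so that $\rho<L$. Set $x_i=1$. If $L=1$, let one other entry of $x$ be $-\rho$ and the rest be zero. Otherwise let all the other entries be $-\rho/\sqrt n$. In both cases (3) holds and $\|x\|^2=1/h$.

Take as the rows of $\Phi$ the vector $x$ and $d-1$ independent vectors orthogonal to both $x$ and $e_i$. These exist because $d-1\le F-2$. Then $p_i=x/\|x\|^2$, so $h_i=h$. ∎

### 4.2 The collision frontier

Theorem 4 did not need the linear programme of [1]. For completeness we also prove Theorems 12 and 32 of that paper, which concern the programme itself. These two proofs shorten the originals but keep their ideas.

Let $\Phi_{-i}$ be $\Phi$ without column $i$, and let $z^\pm\ge0$ be the positive and negative parts of $z$. Define

$$\kappa_i=\min\Big\{\max\Big(\sum_jz_j^+,\ 1+\sum_jz_j^-\Big):\ \Phi_{-i}z=\phi_i,\ \|z\|_\infty\le1\Big\},$$

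with $\kappa_i=\infty$ if no $z$ is feasible.

**Theorem 6 (The frontier and its leverage bound).**

*(a) Feature $i$ is separable at sparsity $s$, and hence at every smaller sparsity, if and only if $\kappa_i>s$.*

*(b) If $h_i\le\frac12$, then $\kappa_i\le1+\sqrt{(F-1)h_i/(1-h_i)}$.*

*Proof.* (a) Let $K$ be the compact convex set of all $z$ with $\|z\|_\infty\le1$, $\sum_jz_j^+\le s$ and $\sum_jz_j^-\le s-1$. Then $\kappa_i>s$ means that $\phi_i\notin\Phi_{-i}K$. A point lies outside a compact convex set exactly when a linear functional strictly separates it from the set. So $\kappa_i>s$ if and only if some $x\in V$ has

$$x_i>\max_{z\in K}\sum_{j\ne i}x_jz_j.$$

We have $x_jz_j\le x_j^+z_j^++x_j^-z_j^-$, and both budgets are integers. The maximum is therefore attained by putting $+1$ on up to $s$ of the largest positive entries, $-1$ on up to $s-1$ of the most negative entries, and $0$ elsewhere. This maximiser has the form $\mathbf 1_B-\mathbf 1_A$ with $A,B$ as in (3), and every vector of that form lies in $K$. The displayed condition is thus (3).

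(b) Since $\Phi P=\Phi$, we have $\Phi p_i=\phi_i$. So $z_j=P_{ji}/(1-h_i)$, for $j\ne i$, solves $\Phi_{-i}z=\phi_i$. By (1),

$$\|z\|^2=\frac{h_i-h_i^2}{(1-h_i)^2}=\frac{h_i}{1-h_i}\le1.$$

Thus $z$ is feasible, and its objective is at most $1+\|z\|_1\le1+\sqrt{F-1}\,\|z\|$. ∎

## 5 Background and related work

### 5.1 Rank bounds and Welch bounds

For Gram matrices the floor is due to Welch [10]. Datta, Howard and Cochran [7] derive it from the eigenvalues of the Gram matrix, and Balla [3] refines it by orthogonal projection in the Frobenius inner product. Chen, King and Shonkwiler [6] prove related bounds for cross-Gramians of oblique dual frames. Theorem 1 assumes neither symmetry nor duality.

The closest classical result is the inequality of Fan and Hoffman [8]: a square matrix $A$ with no zero row satisfies

$$\operatorname{rank}A\ge\sum_i\frac{|A_{ii}|^2}{\sum_j|A_{ij}|^2}.$$

The idea of comparing each row with a projected coordinate vector comes from the usual proof of that inequality. Its Gram case appears in the study of superposition as the feature-capacity bound of Scherlis et al. [9].

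### 5.2 Leverage and optimal readouts

The formulation we follow, including the dispersion formula and the programme for $\kappa_i$, is that of [1]. Ahnouch and Elaachak [2] also obtain the relation between optimal cross-talk and reciprocal leverage. They state the floor $F(F-r)/r$ in terms of the rank, with equality at equal leverage, so the extension to arbitrary rank is not new here.

The splitting in the proof of Theorem 4 is the standard $\ell_1+\ell_\infty$ decomposition for the sum of the $k$ largest entries; see [4, §IV.2].

## 6 Limitations

1. **The earlier proofs were already short.** The gain in Section 3 concerns the complete theorem. The floor inequality alone has the folklore one-line proof $F=\langle M,P\rangle\le\sqrt r\,\|M\|$, which we do not claim to shorten. That line gives neither the optimum of a given code nor its excess.
2. **The comparison is with specific proofs.** Section 3.2 covers [1] and the classical route. Our comparison with [2] rests on its statements, and we have not examined its proofs.
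3. **Sharpness is over all codes of a given shape.** The columns in Proposition 5 are not normalised. We do not determine the best threshold for unit-norm codes.

## 7 Discussion

**The excess over the floor is a squared distance.** For a code of full row rank, the excess total cross-talk of an interface is its squared distance from $(F/d)P$. That matrix has diagonal entries $Fh_i/d$, so it is itself an admissible interface exactly when leverage is uniform. Otherwise the nearest admissible interface is obtained by rescaling each row to unit gain, and the cost of this rescaling is the dispersion in Theorem 1(c).

## References

[1] H. Borobia, E. Seguí-Mas and G. Tormo-Carbó. Near-floor geometry is generic: leverage dispersion in trained overcomplete codes. arXiv:2605.01192, 2026.

[2] M. Ahnouch and L. Elaachak. Semantic fibers and cross-Gram interference: a calculus of safety drift in overcomplete representations. arXiv:2609.14861, 2026.

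[3] I. Balla. Equiangular lines via matrix projection. arXiv:2110.15842, 2021.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] J. Capon. High-resolution frequency-wavenumber spectrum analysis. *Proceedings of the IEEE* 57:1408–1418, 1969.

[6] D. Chen, E. J. King and C. Shonkwiler. A land of oblique duality for frames and probabilistic frames. arXiv:2601.08028, 2026.

[7] S. Datta, S. Howard and D. Cochran. Geometry of the Welch bounds. *Linear Algebra and its Applications* 437, 2012. arXiv:0909.0206.

[8] K. Fan and A. J. Hoffman. Lower bounds for the rank and location of the eigenvalues of a matrix. *National Bureau of Standards Applied Mathematics Series* 39:117–130, 1954.

[9] A. Scherlis, K. Sachan, A. S. Jermyn, J. Benton and B. Shlegeris. Polysemanticity and capacity in neural networks. arXiv:2210.01892, 2022.

[10] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory* 20:397–399, 1974.
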